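\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\an}{\mathrm{a}}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\begin{center}
\large{\bf Doubly Exponential Iteration Complexity of the Splitting Method for Support Vector Machine with Nonconvex Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Mo and Ye proposed a splitting method for kernel support vector machines with nonconvex loss and proved that it converges. We show that its worst-case iteration count is doubly exponential in the sample size $N$, even if the stationary point is unique and the Gaussian kernel matrix is well conditioned with short rational entries. For their logarithmic loss, the method started at zero can stay at constant distance from the solution for $2^{2^{\Omega(N)}}$ iterations. For a fixed semi-algebraic loss, the error can have order $k^{-2^{-\Theta(N)}}$ from almost every initial value, and finding the label predicted by the solution is PosSLP-hard. The iteration bounds hold for every penalty parameter allowed by Mo and Ye, on specially constructed data whose dimension grows with $N$. An upper bound for instances with a unique stationary point shows that the doubly exponential order is exact.

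\section{Introduction}
\label{sec:1}
Nonconvex losses are used to make the support vector machine (SVM) less sensitive to outliers. Mo and Ye \cite{MoYe} train such an SVM in a reproducing kernel Hilbert space (RKHS) by a splitting method of ADMM type. For subanalytic losses they obtain convergence to a stationary point, at a rate governed by a Kurdyka--\L ojasiewicz (KL) exponent \cite[Theorem 4.1 and Proposition 4.4]{MoYe}. The exponent, the constants and the index from which the rate applies are left unspecified. Their experiment with a logarithmic loss ends after 61 iterations. One may therefore hope for a polynomial iteration bound, at least when the kernel matrix is well conditioned and the minimizer is the only stationary point.

We show that even a singly exponential bound fails in this case. Our first family uses the logarithmic loss and the Gaussian kernel of \cite{MoYe}. The method started at zero converges linearly in the end, but its error exceeds a constant for the first $2^{2^{N/4-1}}$ iterations. Our second family uses a ramp loss with a rounded shoulder. Here the exponent of the rate is exponentially small for almost every initial value, so the random restarts suggested in \cite{MoYe} do not improve it. For this loss we also give an obstacle that applies to all algorithms: predicting the label of one training point, given the kernel matrix, is PosSLP-hard. The entries of the kernel matrices have $O(N)$ bits in the first family and $O(\log N)$ bits in the second. The doubly exponential scale is thus created by the optimization problem and is not present in the input.

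Known rates for related models are mostly favorable. The KL exponent is $1/2$ for many piecewise quadratic models \cite{LiPong}, local minimizers of $\ell_p$-regularized least squares have quadratic growth \cite{Hu}, and dimension-free exponents hold at global minimizers of matrix factorization \cite{Josz}. Local linear rates for nonconvex ADMM are proved under a second-order condition in \cite{Xie}. The closest negative results that we know are the following. Repeated powering gives polynomials with exponentially large \L ojasiewicz exponents \cite{Kollar}. Gradient descent can take exponential time on a function built with many saddle points \cite{Du}. Value iteration for reachability games can take doubly exponential time \cite{Hansen}, and approximating an exact Nash equilibrium is PosSLP-hard \cite{EY}. We take repeated squaring from this literature. Those constructions do not apply to an SVM, where one univariate loss is fixed and the variables interact only through a symmetric matrix with positive entries and unit diagonal. We know of no earlier doubly exponential lower bound for ADMM in SVM training.

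Section \ref{sec:2} recalls the method and rewrites it in terms of margins. Section \ref{sec:3} treats the logarithmic loss and Section \ref{sec:4} the rounded ramp loss. Section \ref{sec:5} gives the upper bound and a consequence for the stopping rule.

\section{Notations and Preliminaries}
\label{sec:2}
Let $(\bx_i,y_i)\in\R^d\times\{\pm1\}$, $i=1,\dots,N$, be training data, and let $\HH$ be the RKHS of a kernel $K$. Our examples use the two kernels of \cite{MoYe},
$$K_1(\bx,\bx')=\exp(-\sigma\|\bx-\bx'\|_2^2),\qquad K_2(\bx,\bx')=\exp(-\sigma\|\bx-\bx'\|_1).$$
By rescaling the data we may take $\sigma=1$. For a locally Lipschitz loss $\ell:\R\to[0,\infty)$ and $\lambda>0$, the SVM solves
\begin{equation}\label{2.1}
\inf_{f\in\HH}\ \frac1N\sum_{i=1}^N\ell(y_if(\bx_i))+\lambda\|f\|_\HH^2 .
\end{equation}
The kernel matrix $A=(K(\bx_i,\bx_j))$ is assumed positive definite, and $\|\cdot\|$ is the Euclidean or spectral norm. The splitting method \cite[Algorithm 1]{MoYe}, in exact arithmetic, is
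\begin{align*}
\alpha^{k+1}&\in\mathop{\rm argmin}_{\alpha\in\R^N}\ \frac1N\sum_i\ell(y_i\alpha_i)+\frac\rho2\|\alpha-Ac^k+\gamma^k/\rho\|^2,\\
c^{k+1}&=(2\lambda I+\rho A)^{-1}(\rho\alpha^{k+1}+\gamma^k),\qquad \gamma^{k+1}=2\lambda c^{k+1}.
\end{align*}
Its iterates are $s^k=\sum_ic^k_iK(\bx_i,\cdot)$, and its initial value is $(c^0,\gamma^0)\in\R^{2N}$. We call $\rho$ \emph{admissible} if $\rho>4\lambda\|A^{-1}\|$, which is the condition of \cite[Theorem 4.1]{MoYe}.

Put
$$Y={\rm diag}(y),\qquad B=\frac{YAY}{2\lambda N},\qquad h=\frac1{N\rho},\qquad W=I-hB^{-1}.$$
Admissibility means $h<\lambda_{\min}(B)/2$. On the span of the $K(\bx_i,\cdot)$, the margins $z_i=y_if(\bx_i)$ are coordinates, and $N$ times the objective is
$$\Phi(z)=\tfrac12z^TB^{-1}z+\sum_i\ell(z_i).$$
Write $p\in-\partial\ell(z)$ if $-p_i$ is a limiting subgradient of $\ell$ at $z_i$ for every $i$. The stationary points of Optimization (\ref{2.1}) correspond to the solutions of
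\begin{equation}\label{2.2}
z=Bp,\qquad p\in-\partial\ell(z).
\end{equation}
Since $\Phi$ has a minimizer, a unique stationary point is the global minimizer. In that case we denote it by $s^*$, the solution of (\ref{2.2}) by $(z^*,p^*)$, and we put $v^*=Wz^*$.

Along the method, let
$$u^k=YAc^k,\quad v^k=u^k-Y\gamma^k/\rho,\quad z^k=Y\alpha^{k+1},\quad p^k=(z^k-v^k)/h.$$
Then $z^k$ minimizes $h\sum_i\ell(z_i)+\frac12\|z-v^k\|^2$, so $p^k\in-\partial\ell(z^k)$. The hypothesis $\gamma^0=2\lambda c^0$ of the next lemma holds for the zero initial value, and for any other after one step. The function $E$ in its proof is the Douglas--Rachford envelope (see \cite{TP}).

\begin{lemma}\label{lem:basic}
Let $\rho$ be admissible and $\gamma^0=2\lambda c^0$.

{\rm(i)} We have $v^k=Wu^k$ and
\begin{equation}\label{2.3}
v^{k+1}=v^k-h(B+hI)^{-1}(z^k-Bp^k)=z^k-h(B+hI)^{-1}(2z^k-v^k).
\end{equation}

{\rm(ii)} We have $\|\alpha^{k+1}-Ac^{k+1}\|\le\frac13\|u^k-z^k\|$. For the zero initial value, $\Phi(z^k)\le N\ell(0)$ and $\sum_k\|u^k-z^k\|^2\le\frac92hN\ell(0)$.

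{\rm(iii)} If the stationary point is unique, then $v^k\to v^*$ and
\begin{equation}\label{2.4}
\|A\|^{-1/2}\|v^k-v^*\|\le\|s^k-s^*\|_\HH\le2\|A^{-1}\|^{1/2}\|v^k-v^*\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=(I+hB^{-1})^{-1}$. It commutes with $W$, we have $\|I-G\|\le1/3$, and the eigenvalues of $W$ lie in $[1/2,1]$. From $\gamma^k=2\lambda c^k$ we get $v^k=Wu^k$, and the update of $c$ reads $u^{k+1}-u^k=G(z^k-u^k)$. Hence $v^{k+1}=v^k-Gr^k$, where
$$r^k=v^k-Wz^k=W(u^k-z^k)=hB^{-1}(z^k-Bp^k).$$
This gives (\ref{2.3}). Also $z^k-u^{k+1}=(I-G)(z^k-u^k)$, which is the first claim of (ii).

Define $E(v)=\min_z\{\Phi(z)+\frac1{2h}(v-Wz)^TW^{-1}(v-Wz)\}\ge0$. Up to a function of $v$, the expression in braces is $\sum_i\ell(z_i)+\frac1{2h}\|z-v\|^2$. So the minimum for $v^k$ is attained at $z^k$. Using $z^k$ as a competitor for $v^{k+1}$, and $v^{k+1}-Wz^k=(I-G)r^k$, we obtain
$$E(v^k)-E(v^{k+1})\ge\frac4{9h}(r^k)^TW^{-1}r^k\ge\frac2{9h}\|u^k-z^k\|^2 .$$
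As $\Phi(z^k)\le E(v^k)$ and $E(0)\le N\ell(0)$, item (ii) follows. For any $v^0$, the same inequality shows that $\{z^k\}$ is bounded and $r^k\to0$. The graph of $\partial\ell$ is closed, so every cluster point solves (\ref{2.2}). This proves the convergence in (iii). Finally, $\|s^k-s^*\|_\HH=\|A^{-1/2}YW^{-1}(v^k-v^*)\|$ gives (\ref{2.4}).
\end{proof}

In our examples $\ell(z)+\kappa z^2/2$ is convex for some $\kappa<1/h$. The minimizer $z^k=\prox(v^k)$ is then unique, and $z=\prox(v)$ exactly when $(z-v)/h\in-\partial\ell(z)$. In each coordinate, $\prox$ is nondecreasing with Lipschitz constant $1/(1-h\kappa)$. We then write (\ref{2.3}) as $v^{k+1}=T(v^k)$.

\section{Lower Bound for the Logarithmic Loss}
\label{sec:3}
In this section $\ell$ is the loss $L_3$ of \cite{MoYe}: $\ell(z)=\log(2-z)$ for $z\le1$, and $\ell(z)=0$ for $z>1$. The function $\ell(z)+z^2/2$ is convex. The relation $p\in-\partial\ell(z)$ means $z=2-1/p$ if $z<1$, $p\in[0,1]$ if $z=1$, and $p=0$ if $z>1$.

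\begin{theorem}\label{thm:log}
There is a constant $\eta>0$ with the following property. For every $n\ge2$ there are $N=4n+4$ training data for the kernel $K_1$ and a parameter $\lambda>0$ such that:

{\rm(i)} $\lambda$ and the entries of $A$ are rational numbers with $O(N)$ bits, and $\|A\|\|A^{-1}\|<9$;

{\rm(ii)} Optimization {\rm(\ref{2.1})} has a unique stationary point $s^*$;

{\rm(iii)} for every admissible $\rho$, the method with zero initial value converges to $s^*$, eventually at a linear rate, but
$$\|s^k-s^*\|_\HH\ge\eta/2\qquad\text{for all } k\le2^{2^n}.$$
\end{theorem}

We place a degenerate stationary point on the path of the method, and then remove it by a doubly exponentially small force. The force comes from a chain of $n$ approximate squarings. An \emph{anchor}, whose margin stays at the kink $z=1$, cancels the unwanted positive interactions of the Gaussian kernel.

Throughout the section $\eta$ is a small rational constant and $\delta=\eta^{3N}$. Constants $C$ and $O(\cdot)$ are absolute. Vectors are estimated in the maximum norm and matrices in the maximum row sum norm.

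We use $2n+2$ nodes: the anchor $\an$, a node $0$, and nodes $(j,\pm)$ for $1\le j\le n$. Put
$$\Sigma_j(p)=p_{j,+}+p_{j,-},\qquad\Delta_j(p)=p_{j,+}-p_{j,-},\qquad\Delta_{n+1}(p)=p_0.$$
On the nodes other than $\an$, define a symmetric matrix $B'$ by
$$p^TB'p=b_0p_0^2+b_1\sum_{j,\pm}p_{j,\pm}^2+2\delta\sum_{j=1}^n\Sigma_j(p)\Delta_{j+1}(p),$$
where $b_1=\frac34+\eta^N$ and $b_0=(1+\eta)^2-2\delta^2/(\frac94-b_1)$. Take the base point
$$(z^\circ_0,p^\circ_0)=\Big(1-\eta,\frac1{1+\eta}\Big),\qquad(z^\circ_{j,\pm},p^\circ_{j,\pm})=\Big(\frac12,\frac23\Big).$$
Let $\chi$ have entries $\pm1$ at $(1,\pm)$ and $0$ elsewhere, and put $m=B'p^\circ-z^\circ-\delta\chi$. Then $m_0=2\eta+O(\delta)$ and $m_{j,\pm}=\frac23\eta^N+O(\delta)$. On all nodes, define the symmetric matrix $\bar B$ by
\begin{equation}\label{3.1}
(\bar Bp)_\an=\frac54\Big(p_\an-\sum_{i\ne\an}m_ip_i\Big),\qquad(\bar Bp)_i=(B'p)_i-m_i(\bar Bp)_\an\quad(i\ne\an).
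\end{equation}
Thus $\bar B={\rm diag}(d_i)+O(\eta)$, with $d_\an=\frac54$, $d_0=1$ and $d_{j,\pm}=\frac34$.

Each node gives two training points, called twins. Their label is $-1$ for the anchor and $+1$ otherwise. Let $b=7/10$. The matrix $B$ has diagonal $b$, entry $\bar B_{ii}-b$ between the twins of node $i$, and entries $\bar B_{ii'}/2$ between points of different nodes $i,i'$. Put $A=YBY/b$ and $\lambda=1/(2Nb)$.

On vectors that agree on twins, $B$ acts as $\bar B$. On vectors that are opposite on twins, it acts as ${\rm diag}(2b-\bar B_{ii})$, whose entries lie in $[0.15,0.7]$ and equal $0.15$ at the anchor. This proves Theorem \ref{thm:log}(i). It also shows that $\|A\|<2$, and that $h<1/10$ for admissible $\rho$. Three lemmas prepare the rest of the proof.

\begin{lemma}\label{lem:gauss}
$A$ is a kernel matrix of $K_1$.
\end{lemma}

\begin{proof}
We place the twins of node $i$ at $X_i\pm r_if_i$, where the $f_i$ are orthonormal and orthogonal to every $X_{i'}$. We need
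$$e^{-4r_i^2}=\bar B_{ii}/b-1,\qquad\|X_i-X_{i'}\|^2=-\log\frac{y_iy_{i'}\bar B_{ii'}}{2b}-r_i^2-r_{i'}^2 .$$
The numbers $\bar B_{ii}/b-1$ are close to $\frac{11}{14}$, $\frac37$ or $\frac1{14}$, so the $r_i$ exist and are bounded. With $m_\an=1$, we have $y_iy_{i'}\bar B_{ii'}=\frac54m_im_{i'}(1+O(\eta))$ for $i\ne i'$. Take $X_\an=0$. The required Gram matrix of the other $X_i$ is then ${\rm diag}(\log(1/m_i))+R$, where $R$ has bounded entries. By the Cauchy--Schwarz inequality,
$$|w^TRw|\le C\sum_{i\ne\an}\frac1{\log(1/m_i)}\cdot\sum_{i\ne\an}w_i^2\log(1/m_i).$$
The first sum is $O(1/\log(1/\eta))$. So the Gram matrix is positive definite for small $\eta$, and the $X_i$ exist.
\end{proof}

We record two identities. Suppose that $(\bar Bp)_\an=1$ and $z_{j,\pm}=2-1/p_{j,\pm}$. Put $\xi=p-p^\circ$, $\Sigma_j=\Sigma_j(\xi)$, $\Delta_j=\Delta_j(\xi)$ and $\Sigma_0=1$. By (\ref{3.1}),
\begin{equation}\label{3.2}
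(z-\bar Bp)_{j,\pm}=\phi(\xi_{j,\pm})-\delta\Delta_{j+1}\mp\delta\Sigma_{j-1},\qquad\phi(\xi)=\frac32-\frac1{2/3+\xi}-b_1\xi .
\end{equation}
The function $\phi$ is strictly concave, with $\phi(0)=0$ and $\phi'(0)=\frac94-b_1$.

Next, let $\mathcal I=\{0,(n,+),(n,-)\}$. Define $\tau$ by $\tau_0=1$, $\tau_{n,\pm}=\delta/\phi'(0)$, $\tau_\an=\sum_{i\in\mathcal I}m_i\tau_i$, and $\tau_i=0$ elsewhere. By the choice of $b_0$, the entry $(\bar B\tau)_i$ equals $\tau_i/(p_i^\circ)^2$ on $\mathcal I$ and vanishes elsewhere. Complete the base point so that $z^\circ_\an=(\bar Bp^\circ)_\an=1$. Then $z^\circ-\bar Bp^\circ=-\delta\chi$ is orthogonal to $\tau$. Hence, whenever $z_\an=1$ and $z_i=2-1/p_i$ on $\mathcal I$,
\begin{equation}\label{3.3}
\tau^T(z-\bar Bp)=\sum_{i\in\mathcal I}\tau_i\Big(z_i-z_i^\circ-\frac{p_i-p_i^\circ}{(p_i^\circ)^2}\Big)=-\sum_{i\in\mathcal I}\tau_ip_i(z_i-z_i^\circ)^2 .
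\end{equation}

\begin{lemma}\label{lem:unique1}
The stationary point is unique. It satisfies $z^*_\an=z^*_0=1$ and $p^*_\an,p^*_0\in(0,1)$.
\end{lemma}

\begin{proof}
Let $(z,p)$ solve (\ref{2.2}). The differences $\hat z,\hat p$ between two twins satisfy $\hat z=\epsilon\hat p$ with $0<\epsilon<1$. Convexity of $\ell(z)+z^2/2$ gives $(\hat z-\hat p)\hat z\ge0$, so $\hat z=\hat p=0$. We may therefore work with $z=\bar Bp$, and $z_i=d_ip_i+O(\eta)$.

This excludes $z_i>1$ and gives $z_{j,\pm}<1$. If $z_i<1$, then
\begin{equation}\label{3.4}
d_ip_i-z_i=\frac{(1-z_i)^2+d_i-1}{2-z_i}.
\end{equation}
For the anchor this is at least $1/8$, so $z_\an=1$.

Suppose that $z_0<1$. By (\ref{3.3}), $\xi_0=\xi_{n,\pm}=0$. We now descend along the chain. If $\Delta_{j+1}=0$ and $\xi_{j,\pm}=0$, then (\ref{3.2}) gives $\Sigma_{j-1}=0$. For $j\ge2$, adding the two equations at level $j-1$ gives $\phi(\xi_{j-1,+})+\phi(-\xi_{j-1,+})=0$. By strict concavity, $\xi_{j-1,\pm}=0$. We end with $\Sigma_0=0$, which is false. Thus $z_0=1$.

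With $z_\an=z_0=1$ fixed, the objective is strictly convex in the remaining margins, since the corresponding block of $\bar B^{-1}$ is $\frac43I+O(\eta)$. This proves uniqueness. Finally, (\ref{3.1}) gives $p^*_\an=\frac45+O(\eta)$ and $p_0^*=(1+2\eta)/(1+\eta)^2+O(\delta)$.
\end{proof}

\begin{lemma}\label{lem:ghost}
Let $\mu=\delta^{2^{n-2}}$. There are $z^\dagger$ and $p^\dagger\in-\partial\ell(z^\dagger)$ such that $z^\dagger_\an=1$, $z^\dagger=z^\circ$ on $\mathcal I$, and $\|z^\dagger-\bar Bp^\dagger\|_\infty\le\mu^2$.
\end{lemma}

\begin{proof}
Let $\psi$ be the inverse of $\phi$ near $0$. Put $\xi=0$ on $\mathcal I$ and solve
$$\xi_{j,\pm}=\psi(\delta\Delta_{j+1}\pm\delta\Sigma_{j-1}),\qquad1\le j\le n-1.$$
A solution exists because the right side is a contraction of the cube $\|\xi\|_\infty\le1/10$. Off the anchor, put $p^\dagger=p^\circ+\xi$ and $z_i^\dagger=2-1/p_i^\dagger$. Choose $p_\an^\dagger=\frac45+O(\eta)$ so that $(\bar Bp^\dagger)_\an=1$. By (\ref{3.1}) and (\ref{3.2}), the only nonzero entries of $z^\dagger-\bar Bp^\dagger$ are $\mp\delta\Sigma_{n-1}$, at $(n,\pm)$.

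For $1\le j\le n-1$ we have $|\Delta_{j+1}|\le C\delta|\Sigma_j|$, because $\psi$ is Lipschitz and $\Delta_n=0$. Since $|\psi(x+x')+\psi(x-x')|\le C(|x|+x'^2)$, it follows that
$$|\Sigma_j|\le C\delta^2|\Sigma_j|+C\delta^2\Sigma_{j-1}^2 .$$
Thus $\delta|\Sigma_j|\le(\delta\Sigma_{j-1})^2$, and $\delta|\Sigma_{n-1}|\le\delta^{2^{n-1}}=\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Only (iii) remains. The iterates agree on twins, so they satisfy (\ref{2.3}) with $\bar B$ in place of $B$. Note that $(\bar B+hI)^{-1}={\rm diag}(1/(d_i+h))+O(\eta)$. We choose a small constant $\theta>0$ first, and then $\eta$ small in terms of $\theta$.

\emph{Step 1: the anchor reaches the kink.} The scalar map $\prox$ sends $[-h/2,1]$ onto $[0,1]$ and equals $1$ on $[1-h,1]$. If all $z_i^k\in[0,1]$, then (\ref{2.3}) gives
\begin{equation}\label{3.5}
v_i^{k+1}=v_i^k+h\frac{d_ip_i^k-z_i^k}{d_i+h}+O(h\eta)=z_i^k-h\frac{z_i^k+hp_i^k}{d_i+h}+O(h\eta).
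\end{equation}
The last expression lies in $[-h/2,1]$. As $v^0=0$, we get $z_i^k\in[0,1]$ for all $i$ and $k$. While $z_\an^k<1$, (\ref{3.4}) and (\ref{3.5}) show that $v_\an^k$ grows by at least $h/12$ per step. If $z_\an^k=1$, then (\ref{3.5}) gives $v_\an^{k+1}\in[1-h,1]$. Hence $z_\an^k=1$ for all $k\ge k_1$, where $k_1h\le C$.

\emph{Step 2: all nodes except $0$ contract.} Put $v^\dagger=z^\dagger-hp^\dagger$, $e^k=v^k-v^\dagger$ and $w_k=\max_{i\ne0}|e_i^k|$. By Lemma \ref{lem:ghost}, $\prox(v^\dagger)=z^\dagger$ and $T(v^\dagger)=v^\dagger+O(h\mu^2)$. Write $z_i^k-z_i^\dagger=P_ie_i^k$ with $0\le P_i\le1/(1-h)$. Then (\ref{2.3}) gives
\begin{equation}\label{3.6}
e_i^{k+1}=\frac{(d_i-h)P_i+h}{d_i+h}\,e_i^k+O\big(h\eta\|e^k\|_\infty+h\mu^2\big).
\end{equation}
The fraction lies in $[0,1-h/4]$ if $d_i=\frac34$, and also if $P_i=0$. Therefore
\begin{equation}\label{3.7}
w_{k+1}\le(1-h/4)w_k+Ch(\eta\|e^k\|_\infty+\mu^2)\qquad(k\ge k_1).
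\end{equation}
As $\|e^k\|_\infty\le2$, we get $w_k\le C(\exp(-kh/4)+\eta)$.

\emph{Step 3: node $0$ approaches $z_0^\dagger$ from below.} Let $g_k=1-h-v_0^k$. If $g_k>0$, then $g_k\le1-z_0^k\le g_k/(1-h)$. By (\ref{3.4}) and (\ref{3.5}),
$$hg_k^2/3\le g_k-g_{k+1}\le2hg_k^2\qquad\text{as long as }g_k\ge\theta.$$
So there is a first index $k_2$ with $g_{k_2}\le\theta$, and $g_{k_2}\ge\theta/2$. Up to that index $1/g_k$ grows by at most $3h$ per step. Hence $k_2h\ge1/(4\theta)$, and in particular $k_2\ge k_1$. Moreover $z_0^k\le1-\theta/2\le1-\eta$ for $k\le k_2$.

\emph{Step 4: the passage is slow.} Define
$$q_k=-\tau^T(\bar B+hI)e^k=-(1+h)e_0^k+O(\eta\|e^k\|_\infty).$$
Since $v_0^\dagger=1-h+O(\eta)$, Steps 2 and 3 give $w_{k_2}\le\theta/4\le q_{k_2}\le2\theta$. Suppose that, for some $k\ge k_2$,
\begin{equation}\label{3.8}
w_k\le q_k\qquad\text{and}\qquad\mu\le q_k\le2\theta .
\end{equation}
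Then $\|e^k\|_\infty\le2q_k$ and $e_0^k<0$. So $z_0^k\le1-\eta$, and $z_{n,\pm}^k$ is close to $\frac12$. By (\ref{2.3}), $q_{k+1}-q_k=h\tau^T(z^k-\bar Bp^k)$. Now (\ref{3.3}) and (\ref{3.7}) give
$$q_k\ge q_{k+1}\ge q_k-Chq_k^2\ge(1-h/8)q_k\ge w_{k+1}.$$
In particular $1/q_{k+1}\le1/q_k+2Ch$. Hence (\ref{3.8}) holds whenever $0\le k-k_2\le(1/\mu-4/\theta)/(2Ch)$. This bound exceeds $2^{2^n}$, because $1/\mu\ge\eta^{-9\cdot2^n}$.

We conclude that $z_0^*-z_0^k\ge\eta$ for all $k\le2^{2^n}$. Then $|v_0^k-v_0^*|\ge(1-h)\eta$, and (\ref{2.4}) gives the lower bound.

Finally, $v^k\to v^*$ by Lemma \ref{lem:basic}. By Lemma \ref{lem:unique1}, $z_\an^k=z_0^k=1$ for large $k$. So (\ref{3.6}) holds with $v^*$ in place of $v^\dagger$, with $P_\an=P_0=0$ and without the term $\mu^2$. It gives $\|v^{k+1}-v^*\|_\infty\le(1-h/8)\|v^k-v^*\|_\infty$.
\end{proof}

\section{Lower Bounds for a Rounded Ramp Loss}
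\label{sec:4}
Theorem \ref{thm:log} concerns one initial value and a fixed accuracy. We obtain more for the loss
$$\ell(z)=\int_{\max\{z,-1\}}^14\big(\sqrt{r+2}-1\big)^2\,dr\quad(z\le1),\qquad\ell(z)=0\quad(z>1).$$
It is bounded, nonincreasing, Lipschitz and semi-algebraic, with $\ell'(0)<0$. So it satisfies \cite[Assumption 4.1]{MoYe}. The function $\ell(z)+z^2$ is convex. Put
$$\iota(p)=(2-\sqrt p)^2,\qquad\zeta(p)=\frac p2-\frac{\iota(p)}4=\frac p4+\sqrt p-1,\qquad\bar p=4(\sqrt3-1)^2\approx2.144 .$$
The relation $p\in-\partial\ell(z)$ means $z=\zeta(p)$ if $-1\le z<1$, $p\in[0,\bar p]$ if $z=1$, and $p=0$ if $|z|>1$.

\begin{theorem}\label{thm:ramp}
Let $K$ be $K_1$ or $K_2$, let $n$ be sufficiently large, and put $M=2^{n+1}-2$. There are $N=8n+12$ training data and $\lambda>0$ such that:

{\rm(i)} $\lambda$ and the entries of $A$ are rational numbers with $O(\log N)$ bits, $\|A\|\|A^{-1}\|<4$, and Optimization {\rm(\ref{2.1})} has a unique stationary point $s^*$, with $\|s^*\|_\HH\le2\sqrt N$;

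{\rm(ii)} for every admissible $\rho$ and the zero initial value,
$$\|s^k-s^*\|_\HH\ge\tfrac17\sqrt N\,(k+1)^{-1/M}\qquad\text{for all }k\ge0;$$

{\rm(iii)} for every admissible $\rho$ and almost every initial value, there are $C_1,C_2>0$ such that $C_1k^{-1/M}\le\|s^k-s^*\|_\HH\le C_2k^{-1/M}$ for all large $k$.
\end{theorem}

The problem PosSLP asks whether the integer computed from $1$ by a given sequence of additions, subtractions and multiplications is positive \cite{Allender}. It is not known to be in NP.

\begin{theorem}\label{thm:posslp}
Let $K$ be $K_1$ or $K_2$. Given $A$, $y$ and $\lambda$, it is PosSLP-hard to decide whether $s^*(\bx_1)>0$. This holds under the promise that the instance has the properties in Theorem {\rm\ref{thm:ramp}(i)} and that $|s^*(\bx_1)|\ge1/6$.
\end{theorem}

For this loss, two points with opposite labels can have a whole arc $\sqrt{p_+}+\sqrt{p_-}=2$ of stationary points. The arc is a parabola, so its second differences are exact squares. We couple many such pairs to evaluate a polynomial along the arc, and then penalize the square of that polynomial.

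A \emph{program} of length $n$, with $N=8n+12$, consists of polynomials $P_0=1$, $P_1=t$ and
$$U_j=N^{-9}\sum_{i<j}a_{ji}P_i,\quad P_j=U_j^2\quad(2\le j\le n+1),\qquad\Omega=\sum_{i=2}^{n+1}a_iP_i .$$
The coefficients are integers whose absolute values total at most $9$ in each sum. We only use programs whose output has the form
\begin{equation}\label{4.1}
\Omega(t)=\kappa(t-t^*)^q,\qquad\kappa\ne0,\quad q\ge1,\quad|t^*|\le4/5 .
\end{equation}
Put $U_0=0$, $U_1=N^{-3}t$ and $U_{-j}=-U_j$. On $[-1,1]$, induction gives $|P_j|,|P_j'|\le1$. Hence $U_j,U_j'=O(N^{-3})$ and $|\Omega|,|\Omega'|\le9$. By (\ref{4.1}), $|\Omega|\le2|\Omega'|$. In the construction and the four lemmas below, $O(\cdot)$ and $o(1)$ refer to $n\to\infty$. They are entrywise, and uniform in the program, $t$ and $h$.

For each type $j$ with $|j|\le n+1$, take two copies of a pair of points with labels $+1$ and $-1$. This gives $N$ points in $J=N/2$ pairs. Let $\Pi$ be the permutation matrix that exchanges the two points of each pair. For a pair $i$ of type $j$, put
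$$p^0_{i,\pm}(t)=\big(1\pm\tfrac12(t+U_j(t))\big)^2,\qquad|t|\le1.$$
Then $\Pi p^0=\iota(p^0)$, and the linear form $\Delta_i(p)=(p_{i,+}-p_{i,-})/2$ equals $t+U_j$ on this curve. Let $r_j(p)$ be the mean of the four coordinates of type $j$. On the curve,
$$2(r_j+r_{-j}-2r_0)=U_j^2,\qquad r_0-\tfrac12N^6(r_1+r_{-1}-2r_0)=1,$$
and the mean of the two forms $\Delta_i$ of type $0$ equals $t$. Substituting these forms into the program gives vectors $L_j$ and $\omega$ with
$$L_j^Tp^0(t)=U_j(t),\quad\|L_j\|_1=O(N^{-3}),\qquad\omega^Tp^0(t)=\Omega(t),\quad\|\omega\|_1=O(1).$$
They are unchanged when the copies are exchanged.

For a pair $i$ of type $j$, let $l_i(p)=\Delta_i(p)-L_j^Tp$, which equals $t$ on the curve. The symmetric matrix of the form $4\sum_{i<i'}(l_i-l_{i'})^2$ therefore annihilates $p^0(t)$. Up to $O(N^{-2})$, its entries are $J-1$ on the diagonal, $-(J-1)$ within a pair, and $-y_ay_{a'}$ for points $a,a'$ of different pairs. Its diagonal is the same at a point $a$ and at its copy $\hat a$. Add multiples of size $O(N^{-2})$ of the forms $(p_a-p_{\hat a})^2$ to obtain a matrix $S$ for which $S+N^{-3}\omega\omega^T$ has constant diagonal $J-1$. We still have $Sp^0(t)=0$. Define
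$$B=\tfrac12I-\tfrac14\Pi-N^{-3}S-N^{-6}\omega\omega^T,\qquad b=\tfrac12-N^{-3}(J-1),$$
and put $A=YBY/b$, $\lambda=1/(2Nb)$. For $a\ne a'$,
\begin{equation}\label{4.2}
y_ay_{a'}B_{aa'}=\begin{cases}\frac14+O(N^{-2})&\text{within a pair},\\ N^{-3}(1+O(N^{-2}))&\text{otherwise}.\end{cases}
\end{equation}
The numbers $\lambda$ and $A_{aa'}$ have $O(\log N)$ bits and are computable from the program in polynomial time. The eigenvalues of $A$ are $\frac12+o(1)$ and $\frac32+o(1)$, and $h<1/7$ for admissible $\rho$.

The next lemma uses the standard embedding of sums of cuts (see \cite{Deza}).

\begin{lemma}\label{lem:cuts}
$A$ is a kernel matrix of $K_1$, and also of $K_2$.
\end{lemma}

\begin{proof}
For a set $V$ of points, let $\delta_V(a,a')=|1_V(a)-1_V(a')|$. The matrix $\delta_{\{a,a'\}}-\delta_{\{a\}}-\delta_{\{a'\}}$ equals $-2$ at $(a,a')$ and $(a',a)$, and vanishes elsewhere. By (\ref{4.2}), the matrix $(-\log A_{aa'})$ can thus be written as
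$$\frac{d_0}2\sum_a\delta_{\{a\}}+\frac12\log\frac{N^3}4\sum_{\text{pairs }V}\delta_V+\sum_{a<a'}\epsilon_{aa'}\big(\delta_{\{a,a'\}}-\delta_{\{a\}}-\delta_{\{a'\}}\big),$$
with $d_0=\log2+O(N^{-2})$ and $0\le\epsilon_{aa'}=O(N^{-2})$. After collecting terms, this is $\sum_V\beta_V\delta_V$ with all $\beta_V\ge0$. Take $\bx_a=(\sqrt{\beta_V}\,1_V(a))_V$ for $K_1$, and $\bx_a=(\beta_V1_V(a))_V$ for $K_2$.
\end{proof}

Let $F(p)=\zeta(p)-Bp$ and $\nu(t)=N^{-7}\Omega(t)\Omega'(t)$. The sign of $\nu(t)$ is that of $t-t^*$.

\begin{lemma}\label{lem:curve}
There is a smooth curve $p(t)$, $|t|\le1$, with $p=p^0+o(1)$, $\dot p=\dot p^0+o(1)$, $p(t^*)=p^0(t^*)$ and
\begin{equation}\label{4.3}
F(p(t))=\nu(t)\,(y+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
Write $F(p)=F_0(p)+N^{-6}\omega\omega^Tp$, where $F_0(p)=\frac14(\Pi p-\iota(p))+N^{-3}Sp$ vanishes on the curve $p^0$. Let $H=DF_0(p^0(t))$ and $\tau=\dot p^0(t)$. Then $H$ is symmetric, $H\tau=0$, $y^T\tau=N$ and $\frac13\le y_a\tau_a\le2$. Also $y_ay_{a'}H_{aa'}\le-N^{-3}/2$ for $a\ne a'$. Hence, with an absolute constant $c>0$,
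$$w^THw=\sum_{a<a'}(-H_{aa'}\tau_a\tau_{a'})\Big(\frac{w_a}{\tau_a}-\frac{w_{a'}}{\tau_{a'}}\Big)^2\ge cN^{-2}\|w^\perp\|^2,$$
where $w^\perp$ is the component of $w$ orthogonal to $\tau$. The other component has norm at most $2(|y^Tw|/\sqrt N+\|w^\perp\|)$. So $\tilde H=H+yy^T/N$ is invertible, with $\|\tilde H^{-1}\|=O(N^2)$.

Put $\xi=-\tilde H^{-1}\omega$. Since $\dot H$ is diagonal and bounded, $\|\xi\|=O(N^2)$ and $\|\dot\xi\|=O(N^4)$. The vector $H\xi+\omega$ is a multiple of $y$. Multiplying by $\tau^T$ shows that it equals $\Omega'y/N$. Define
$$\mu=\frac{N^{-6}\Omega}{1-N^{-6}\omega^T\xi},\qquad p=p^0+\mu\xi .$$
Then $\mu,\dot\mu=O(N^{-6})$ and $\mu(t^*)=0$, which gives the first three claims. Moreover $N^{-6}\omega^Tp=\mu$, so Taylor's formula gives
$$F(p)=\mu(H\xi+\omega)+O(\mu^2N^4)=\nu(1+o(1))\,y+O(N^{-8}\Omega^2).$$
The last term is $O(|\nu|/N)$ because $|\Omega|\le2|\Omega'|$.
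\end{proof}

Write $w\preceq w'$ if $y_aw_a\le y_aw'_a$ for all $a$, and $w\prec w'$ if all these inequalities are strict. We prove uniqueness by a discrete form of the sliding method \cite{BN}.

\begin{lemma}\label{lem:unique2}
The only solution of {\rm(\ref{2.2})} is $p^*=p^0(t^*)$, $z^*=\zeta(p^*)$.
\end{lemma}

\begin{proof}
Let $(z,p)$ be a solution. Then $0\le p_a\le\bar p$ and $z_a=\frac12p_a-\frac14(\Pi p)_a+o(1)$. This excludes $z_a\le-1$, and also $z_a>1$, which would force $p_a=0$. If $z_a=1$, then $p_a\ge2-o(1)$ and $F_a(p)=\zeta(p_a)-1\le0$. If $z_a<1$, then $F_a(p)=0$, so $\iota(p_a)\le\bar p+o(1)$ and $p_a\ge0.28$. In all cases,
\begin{equation}\label{4.4}
0.28\le p_a\le2.15,\qquad F_a(p)\le0,\qquad F_a(p)=0\ \text{ if }p_a\le1.99 .
\end{equation}
The coordinates of $p(\pm1)$ are $\frac94+o(1)$ and $\frac14+o(1)$, so $p(-1)\preceq p\preceq p(1)$.

Let $t$ be the least number in $[t^*,1]$ with $p\preceq p(t)$. If $t>t^*$, then $p_a=p_a(t)$ for some $a$. By (\ref{4.2}) and (\ref{4.3}),
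$$y_aF_a(p)\ge y_aF_a(p(t))>0 .$$
For $y_a=1$ this contradicts (\ref{4.4}). For $y_a=-1$ it does too, since then $p_a=(1-t/2)^2+o(1)\le1.96+o(1)$. Hence $p\preceq p(t^*)$. Sliding from $t=-1$, with the roles of the labels exchanged, gives $p(t^*)\preceq p$. So $p=p^0(t^*)$, and $z=Bp=\zeta(p)$ by (\ref{4.3}).
\end{proof}

For $|t|\le0.9$, put $v(t)=\zeta(p(t))-hp(t)$. Let $\mathcal O=\{v:v_a<1-h\bar p\text{ for all }a\}$. As $p_a(t)\le1.45^2+o(1)<\bar p$, we have $v(t)\in\mathcal O$ and $\prox(v(t))=\zeta(p(t))$. Also $v(t^*)=v^*$. Any vector lying between two elements of $\mathcal O$ in the order $\preceq$ belongs to $\mathcal O$.

\begin{lemma}\label{lem:monotone}
Let $\rho$ be admissible.

{\rm(i)} On $\mathcal O$, all entries of $Y\,DT\,Y$ are positive. Hence $T$ preserves $\preceq$ and $\prec$ there.

{\rm(ii)} We have $\frac12\le y_a\dot v_a(t)\le1$.

{\rm(iii)} For $|t|\le0.85$, $T(v(t))$ lies between $v(t-h\nu(t))$ and $v(t-4h\nu(t))$ in the order $\preceq$.
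\end{lemma}

\begin{proof}
(i) On $\mathcal O$, the map $\prox$ is $C^1$. Its derivative $P$ is diagonal with entries at least $1$, since $\ell$ is concave on $(-\infty,1)$. By (\ref{2.3}), $DT=P-h(B+hI)^{-1}(2P-I)$. The diagonal is positive because $\|h(B+hI)^{-1}\|\le1/3$.

Write $Y(B+hI)Y=D+R$, where $D$ consists of the $2\times2$ blocks of the pairs. The Neumann series gives $(D+R)^{-1}=D^{-1}-D^{-1}RD^{-1}+O(N^{-5})$. By (\ref{4.2}), the off-diagonal entries of this inverse are
$$-\frac{1/4}{(1/2+h)^2-1/16}+o(1)\ \text{ within a pair},\qquad-\frac{N^{-3}(1+o(1))}{(3/4+h)^2}\ \text{ otherwise}.$$
Both are negative, which proves (i).

(ii) We have $y_a\dot p_a=\sqrt{p_a}+o(1)$, so $y_a\dot v_a=\frac12+(\frac14-h)\sqrt{p_a}+o(1)$. Here $0.54\le\sqrt{p_a}\le1.46$ and $h<1/7$.

(iii) By (\ref{2.3}) and (\ref{4.3}), $T(v(t))-v(t)=-h\nu(t)(y+o(1))/(\frac34+h)$. So $y_a(T(v(t))-v(t))_a$ lies between $-h\nu(t)$ and $-2h\nu(t)$. Now apply (ii).
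\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ramp}]
Take $U_2=N^{-9}(5t-4)$, $U_{j+1}=N^{-9}P_j$ for $2\le j\le n$, and $\Omega=P_{n+1}$. Then (\ref{4.1}) holds with $t^*=4/5$, $q=2^n$ and $0<\kappa\le4^{-q}$. Item (i) follows from the construction, Lemmas \ref{lem:cuts} and \ref{lem:unique2}, and $|z_a^*|\le1$. Furthermore,
$$4h|\nu(t)|=\beta|t-t^*|^{M+1},\qquad\text{where }0<2M\beta\le4q^216^{-q}\le1.$$

(ii) Up to $o(1)$, the coordinates of $v(2/5)$ are $0.56-1.44h$ for label $+1$ and $-0.04-0.64h$ for label $-1$. For $v(-2/5)$ they are exchanged. So $v(-2/5)\preceq v^0=0\preceq v(2/5)$. Let $d_0=2/5$ and $d_{k+1}=d_k-\beta d_k^{M+1}$. By Lemma \ref{lem:monotone} and induction,
$$v(-2/5)\preceq v^k\preceq v(t^*-d_k).$$
Since $(1-x)^{-M}\le1+2Mx$ for $0\le2Mx\le1$, we have $d_{k+1}^{-M}\le d_k^{-M}+1$. Hence $d_k\ge\frac25(k+1)^{-1/M}$. By Lemma \ref{lem:monotone}(ii), $\|v^k-v^*\|\ge\sqrt Nd_k/2$. Now use (\ref{2.4}) and $\|A\|=\frac32+o(1)$.

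(iii) We follow a standard idea from monotone dynamics \cite{Hirsch}. Constants may now depend on the instance and on $\rho$. The box $\mathcal B=\{v:v(0.75)\preceq v\preceq v(0.85)\}$ is a neighborhood of $v^*$, and it is invariant under $T$ by Lemma \ref{lem:monotone}. Every orbit enters it, by Lemma \ref{lem:basic}.

Suppose that an orbit contains a point $v\in\mathcal B$ with $v\prec v^*$ or $v^*\prec v$. Then $v$ lies between two points $v(t')$ and $v(t'')$, with $t',t''$ strictly on the same side of $t^*$. By Lemma \ref{lem:monotone}, the later iterates stay between points of the curve whose parameter distances from $t^*$ follow $d\mapsto d-\beta d^{M+1}$ and $d\mapsto d-\frac14\beta d^{M+1}$. In both recursions the increments of $d^{-M}$ have a positive limit. With (\ref{2.4}), this gives the stated rate.

Let $\mathcal X$ be the closed set of points of $\mathcal B$ whose orbit contains no such $v$. We claim that $\mathcal X$ is null. By Lemma \ref{lem:monotone}(iii), $DT(v^*)\dot v(t^*)=\dot v(t^*)$. By the Perron--Frobenius theorem, the eigenvalue $1$ is simple, the others have smaller modulus, and there is a left eigenvector $\pi\succ0$.

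For an orbit in $\mathcal X$, write $e^k=v^k-v^*=a_k\dot v(t^*)+f^k$ with $\pi^Tf^k=0$. Neither $e^k\succ0$ nor $e^k\prec0$ holds, so $|a_k|\le C\|f^k\|$. In a suitable norm, $\|f^{k+1}\|\le\vartheta\|f^k\|+C\|e^k\|^2$ with $\vartheta<1$. As $e^k\to0$, it decays geometrically.

Suppose that $v\prec\tilde v$ both lie in $\mathcal X$. The differences $w^k=\tilde v^k-v^k$ of their orbits satisfy $w^k\succ0$. Hence $\|w^k\|\le C\pi^Tw^k$, and
$$\pi^Tw^{k+1}\ge\big(1-C(\|e^k\|+\|\tilde e^k\|)\big)\,\pi^Tw^k .$$
The errors are summable, so $\pi^Tw^k$ does not tend to $0$. This is a contradiction. Thus each line parallel to $y$ meets $\mathcal X$ at most once, and $\mathcal X$ is null.

With $G$ as in Lemma \ref{lem:basic}, (\ref{2.3}) gives
$$(2G-I)^{-1}T(v)=(2G-I)^{-1}(I-G)v+\prox(v).$$
The right side is a strongly monotone operator, so $T$ has a Lipschitz inverse. Therefore $\bigcup_kT^{-k}(\mathcal X)$ is null. Finally, $(v^0,\gamma^0)$ are linear coordinates for the initial value, and for fixed $v^0$ the map $\gamma^0\mapsto v^1$ is affine and invertible. Item (iii) follows from Fubini's theorem.
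\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:posslp}]
Let the integer $Z$ be computed in $m$ operations. Put $X=2Z-1$ and $R_i=2^{2^i}$, so that $1\le|X|\le R_m^2$. We use a scaled Newton iteration for the sign (compare \cite{Byers}). For $i=m,m-1,\dots,0$, replace $X$ by $(X+1/X)/(2R_i)$. This keeps the sign and maps $|X|\in[R_i^{-2},R_i^2]$ into $[R_i^{-1},R_i]$. At the end, put $t^*=\frac3{10}(X+1/X)$. Then $\frac35\le|t^*|\le\frac34$, and $t^*>0$ exactly when $Z>0$. In total, $t^*$ is obtained from $1$ by $O(m)$ field operations.

We simulate these operations by a program. Two squarings give the scaled product
$$x\otimes x'=\big(N^{-9}(x+x')\big)^2-\big(N^{-9}(x-x')\big)^2=4N^{-18}xx'.$$
Store each number as a numerator and a denominator, starting from $(P_0,P_0)$. Use the usual rules for fractions, with $\otimes$ in place of multiplication. The factor $4N^{-18}$ cancels in each quotient. Every stored quantity is a signed sum of at most four $P_i$, so the bound on the coefficients holds. If $t^*=x/x'$, take
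$$\Omega=x'\otimes P_1-x\otimes P_0=4N^{-18}x'(t-t^*).$$
Add unused squarings if necessary to make $n$ large.

The resulting instance is computed in polynomial time and has the properties in Theorem \ref{thm:ramp}(i). Let $\bx_1$ be a point of type $0$ with label $+1$. By Lemma \ref{lem:unique2},
$$s^*(\bx_1)=\zeta\big((1+t^*/2)^2\big)=\tfrac14+\tfrac34t^*+\tfrac1{16}(t^*)^2 .$$
This is at least $0.7$ if $Z>0$, and at most $-0.17$ otherwise.
\end{proof}

\section{Upper Bound and Stopping Rule}
\label{sec:5}
The following bound shows that the order of growth in Theorems \ref{thm:log} and \ref{thm:ramp}(ii) is the largest possible. Its hypothesis holds for the four losses used in the experiments of \cite{MoYe} and for the loss of Section \ref{sec:4}.

\begin{proposition}\label{prop:upper}
Let $\ell\ge0$ be locally Lipschitz, and let the graph of $\partial\ell$ be a semi-algebraic set defined over $\mathbb Q$. Suppose that Optimization {\rm(\ref{2.1})} has a unique stationary point, that $\rho$ is admissible, and that $\lambda$, $\rho$ and the entries of $A$ are rational with at most $\beta\ge1$ bits. For the zero initial value and $0<\varepsilon\le1$,
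$$\#\{k:\|s^k-s^*\|_\HH\ge\varepsilon\}\le(2^\beta/\varepsilon)^{2^{CN}},$$
where $C$ depends only on $\ell$.
\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is a power of $2$. Let $\mathcal E$ be the set of numbers $e\le1$ for which there are $u,z,z',w,w',p,p'\in\R^N$ with
\begin{gather*}
e=\|u-z\|^2,\quad u=Bw,\quad z=Bw',\quad hp=z-u+hw,\quad p\in-\partial\ell(z),\\
z'=Bp',\quad p'\in-\partial\ell(z'),\quad z^Tw'\le2N\lceil\ell(0)\rceil,\quad(u-z')^T(w-p')\ge2\lambda N\varepsilon^2 .
\end{gather*}
These conditions force $z'=z^*$ and define a compact set, so $\mathcal E$ is compact. If $e=0$, then $u=z$ is stationary, which contradicts the last inequality. Hence $e_0=\min(\mathcal E\cup\{1\})>0$. By Lemma \ref{lem:basic}, every index being counted satisfies $\|u^k-z^k\|^2\ge e_0$. So there are at most $9\ell(0)/(2\rho e_0)$ of them.

We now use quantifier elimination \cite[Theorem 14.16]{BPR}. Consider an existential formula with one free variable and $r$ quantified variables, built from integer polynomials of degree at most $D\ge2$ with $\beta'$-bit coefficients. It is equivalent to a quantifier-free formula whose integer polynomials have coefficients of $\beta'D^{O(r)}$ bits. For $\mathcal E$ we have $r=7N$, $D=O(1)$ and $\beta'=N^{O(1)}(\beta+\log(1/\varepsilon))$. If $e_0<1$, it is a boundary point of $\mathcal E$, hence a nonzero root of a nonzero polynomial in the quantifier-free formula. Cauchy's root bound gives $\log(1/e_0)\le2^{O(N)}(\beta+\log(1/\varepsilon))$.
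\end{proof}

The algorithm of \cite{MoYe} returns $s^{k+1}$ as soon as $\|\alpha^{k+1}-Ac^{k+1}\|<\varepsilon_0$. This rule does not detect the delay.

\begin{proposition}
Let $n$ be large, $\rho$ admissible and $\varepsilon_0\ge2^{-2^{n-2}}$. With zero initial value, the algorithm stops at distance at least $\eta/2$ from $s^*$ on the instance of Theorem {\rm\ref{thm:log}}. It stops at distance at least $\sqrt N/14$ on the instance of Theorem {\rm\ref{thm:ramp}}.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:basic}(ii), $\sum_k\|\alpha^{k+1}-Ac^{k+1}\|^2\le\frac12hN\ell(0)\le N$. So the returned iterate has index at most $N\varepsilon_0^{-2}+1\le2^{2^n}$. Apply Theorem \ref{thm:log}(iii) or Theorem \ref{thm:ramp}(ii).
\end{proof}

\begin{remark}
The constants in the top exponent, $1/4$ and $1/8$ from below and $C$ from above, are not matched. Input size refers to the kernel matrix, through which the method accesses the inputs $\bx_i$. These points themselves have real coordinates, in a dimension that grows with $N$. The examples rely on exact relations among the entries of $A$, and we make no claim about random data.
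\end{remark}

\end{document}
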